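# The Deployment Cost of Fair and Stable Performative Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a deployed model changes the data of the people it serves, we would like it to be both stable under retraining and fair across groups. Existing mechanisms secure stability by limiting the strength of the fairness intervention. We determine what any algorithm can achieve. Consider $m$ groups, a well-conditioned loss, and feedback whose sensitivity $\epsilon$ is small enough for ordinary retraining to contract. The goal is a model whose worst-group loss is within $\delta$ of optimal on the data it induces.

If $\delta\ge\epsilon^2/(1-\epsilon)^2$, retraining with a switching cost succeeds in $O(\log(1/\delta))$ deployments. If $\delta\le c\epsilon^2$ and $m\ge\delta^{-2}$, the optimal number of deployments is $m^{\Theta(1/\delta)}$. The lower bound holds for arbitrarily weak feedback and for mixtures of models. It also holds for reducing loss disparity, even when a stable model with zero disparity exists. With known affine responses, fair stability is PPAD-hard, although fair performative optimality is a convex problem.

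## 1 Introduction

Models used in lending, hiring and recommendation alter the populations on which they are later retrained. **Performative prediction** (Perdomo et al. 2020) describes this by letting the data depend on the deployed model. In **state-dependent performative prediction** (SDPP; Brown et al. 2022), the data also depend on their own past. A model is **performatively stable** (PS) if retraining on the data it induces returns the same model. For smooth, strongly convex losses and weak feedback, *repeated risk minimization* (RRM) finds a PS model at a linear rate.

Jin et al. (2026) showed that PS models can treat groups very unequally, and that standard remedies can make retraining oscillate. They introduced **Fair-PS solutions** and asked when, and by which algorithms, stability and fairness can be obtained together. Their convergence condition limits the fairness strength to $O(1/\epsilon)$, where $\epsilon$ is the sensitivity of the feedback. Their fairness guarantees compare different strengths, for two groups with fixed group distributions. This leaves open how much fairness is compatible with stability, and whether a better mechanism could remove the tension.

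We answer these questions for worst-group fairness. Call a model $\delta$-Fair-PS if retraining on the data it induces cannot lower the worst group loss by more than $\delta$. For well-conditioned losses and $m\ge\delta^{-2}$ groups, the cost of finding one has two regimes:

| Tolerance | Optimal number of deployments |
|---|---|
| $\delta\ge\epsilon^2/(1-\epsilon)^2$ | $O(\log(1/\delta))$ |
| $\delta\le c\epsilon^2$ | $m^{\Theta(1/\delta)}$ |

Tightening the tolerance by a constant factor therefore moves the exponent of $m$ from $0$ to $\Theta(1/\epsilon^2)$. Neither upper bound depends on the dimension. The lower bound applies to every algorithm, whatever its objective, memory or deployment schedule.

The closest hardness results are due to Anagnostides et al. (2026). Their PPAD and query lower bounds require feedback beyond the contraction threshold. Farina and Perdomo (2026a,b) showed that mixtures of models avoid those bounds. With fairness, hardness appears at every positive sensitivity, and mixtures do not avoid it. App. A discusses further related work and the origins of our techniques.

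Section 2 gives background. Section 3 formulates the problem and explains why weak feedback does not control fair retraining. Section 4 presents two algorithms, and Section 5 states the upper and lower bounds. Proofs are in App. B.

## 2 Preliminaries

**Dynamics.** Models lie in a compact convex set $\Theta\subset\mathbb R^d$, with Euclidean projection $\Pi$. Samples lie in a compact Euclidean set $\mathcal Z$. A state $\mathcal D=(\mathcal D_1,\dots,\mathcal D_m)$ lists the distributions of $m\ge2$ groups. Write
$$\mathcal L(\theta;\mathcal D_s)=\mathbb E_{z\sim\mathcal D_s}\ell(\theta;z),\qquad \mathcal W(\mathcal D,\mathcal D')=\max_s\mathcal W_1(\mathcal D_s,\mathcal D'_s).$$

In each round the learner deploys $\theta^{(t+1)}$ and observes $\mathcal D^{(t+1)}=\mathrm T(\theta^{(t+1)};\mathcal D^{(t)})$ exactly. The transition map $\mathrm T$ is unknown. Every round counts as a deployment, even if the model is unchanged. Our algorithms never use the group fractions.

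**Technical conditions.** Unmarked norms are Euclidean, and gradients are taken in the model argument.

**Assumption 2.1.**

1. The loss $\ell$ is $\gamma$-strongly convex in $\theta$.
2. The gradient $\nabla\ell$ is $\beta$-Lipschitz in $\theta$ and in $z$, with $\beta\ge\gamma$.
3. We have $\|\nabla\ell\|\le L$, and $\ell$ is $L$-Lipschitz in $z$.
4. We have $\mathcal W(\mathrm T(\theta;\mathcal D),\mathrm T(\theta';\mathcal D'))\le\epsilon\|\theta-\theta'\|+\epsilon\mathcal W(\mathcal D,\mathcal D')$, with $\epsilon(1+2\beta/\gamma)<1$.

These are the conditions used by Jin et al. (2026), except that sensitivity is imposed on each group. Our hard instances are stateless and have fixed group fractions, so they also satisfy the condition for the pooled population.

We measure $\theta$ and $z$ in units of $L/\gamma$, and losses in units of $L^2/\gamma$. This preserves $\epsilon$, and **from now on $\gamma=L=1$**, so $\beta$ is the condition number. With $\bar\epsilon=\epsilon/(1-\epsilon)$, Assumption 2.1 gives
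$$\epsilon<\tfrac13,\qquad \bar\epsilon\le\bar\epsilon\beta<\tfrac12,\qquad \epsilon(1+\beta)<\tfrac23 .$$
Let $R\ge3/2$ bound the diameter of $\mathcal Z$. For a tolerance $\delta\in(0,1]$, put $\Lambda=\log(2\beta R/\delta)$.

The contraction $\mathrm T(\theta;\cdot)$ has a unique fixed state $\mathcal D(\theta)$. Item 4 and Kantorovich duality give
$$\begin{aligned}\mathcal W(\mathcal D(\theta),\mathcal D(\theta'))&\le\bar\epsilon\|\theta-\theta'\|,\\ |\mathcal L(\theta;\mathcal D_s)-\mathcal L(\theta;\mathcal D_s')|&\le\mathcal W(\mathcal D,\mathcal D'),\\ \|\nabla\mathcal L(\theta;\mathcal D_s)-\nabla\mathcal L(\theta;\mathcal D_s')\|&\le\beta\,\mathcal W(\mathcal D,\mathcal D').\end{aligned}\tag{1}$$

## 3 Fairness and instability in SDPP

**Problem formulation.** We use the minimax fairness objective (Martinez et al. 2020; Diana et al. 2021),
$$F(\theta;\mathcal D)=\max_s\mathcal L(\theta;\mathcal D_s).$$
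Let $u_s(\theta)=\mathcal L(\theta;\mathcal D_s(\theta))$ be the long-run loss of group $s$. The *loss disparity* is $\triangle_{\mathcal L}(\theta)=\max_su_s(\theta)-\min_su_s(\theta)$.

**Definition 3.1 (Approximate Fair-PS solution).** A model $\theta$ is *$\delta$-Fair-PS* if
$$\operatorname{Gap}(\theta):=F(\theta;\mathcal D(\theta))-\min_{\theta'\in\Theta}F(\theta';\mathcal D(\theta))\le\delta .$$

For $\delta=0$ this is the Fair-PS solution of Jin et al. for the objective $F$. By (1), each $u_s$ is $\frac32$-Lipschitz and $\operatorname{Gap}$ is $2$-Lipschitz.

The gap is relevant to other mechanisms too. Suppose $\theta$ is stable for an objective that strictly decreases whenever all group losses do, such as a positively weighted average. Then no model improves every group on $\mathcal D(\theta)$. Hence $\min_{\theta'}F(\theta';\mathcal D(\theta))\ge\min_su_s(\theta)$, so $\operatorname{Gap}(\theta)\le\triangle_{\mathcal L}(\theta)$. Any such mechanism that stabilizes with disparity at most $\delta$ has found a $\delta$-Fair-PS model.

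**Weak feedback can produce arbitrary fair retraining dynamics.** A *mean estimation instance* has loss $\frac12\|\theta-z\|^2$, with $\Theta$ and $\mathcal Z$ the centered balls of radii $1/4$ and $3/4$ in $\mathbb R^{1+n}$. Each group is a point mass that depends only on the last deployed model. Thus $\gamma=\beta=L=1$. We write $\theta=(\theta_0,\theta_{1:n})$.

**Proposition 3.2 (Realizing a retraining map).** Let $0<\lambda\le1/4$. Let $y:\Theta\to\mathbb R^n$ satisfy $\|y(\theta)\|_1\le\lambda/2$ and $\|y(\theta)-y(\theta')\|_\infty\le K\|\theta-\theta'\|$. There is a mean estimation instance with $4n$ equally large groups and sensitivity $\frac52\lambda K$ such that:

1. The population risk function does not depend on the deployed model, so RRM converges in one step.
2. The minimizer of $F(\cdot;\mathcal D(\theta))$ is $(0,y(\theta))$.
3. Some model has $\operatorname{Gap}=\triangle_{\mathcal L}=0$.
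4. Every model satisfies $\min\{\operatorname{Gap}(\theta),\triangle_{\mathcal L}(\theta)\}\ge\frac\lambda2\|\theta_{1:n}-y(\theta)\|_\infty$.

For example, take $n=1$ and let $y(\theta)$ be $-\theta_1$ clipped to $[-\lambda/2,\lambda/2]$. From any $\theta_1\neq0$, repeated minimization of $F$ oscillates forever, although the sensitivity $\frac52\lambda$ can be arbitrarily small.

## 4 Finding Fair-PS solutions

### 4.1 Retraining with a switching cost

The first algorithm keeps the full minimax objective and charges for the distance moved.

**Algorithm 1.** Set $\kappa=\sqrt{3\delta/2}$. In each round deploy
$$\theta^{(t+1)}=\operatorname*{argmin}_{\theta\in\Theta}\ F(\theta;\mathcal D^{(t)})+\kappa\|\theta-\theta^{(t)}\| .$$

The norm is not squared. The population's reaction can cost at most $\bar\epsilon$ per unit of movement, so a linear charge $\kappa>\bar\epsilon$ pays for it at every scale.

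### 4.2 Smoothed search over group weights

Let $\Sigma_m$ be the probability simplex. For $q\in\Sigma_m$, let $\theta_q$ be the PS model of the weighted loss $\sum_sq_s\mathcal L(\cdot;\mathcal D_s)$. Define
$$g_q(\theta)=\sum_sq_s\nabla\mathcal L(\theta;\mathcal D_s(\theta)),\qquad \zeta_q=\theta_q-g_q(\theta_q)/\beta .$$
Then $\theta_q=\Pi(\zeta_q)$. Working with $\zeta_q$ lets us handle solutions on the boundary of $\Theta$.

**Algorithm 2.** Set $k=\lceil20000\beta/\delta\rceil$, $\eta=7/\sqrt k$ and $n=\lceil C_0k\log m\rceil$, for a large absolute constant $C_0\ge1$.

1. For each $q\in\Sigma_m$ with entries in $\frac1k\mathbb Z$, run RRM with weights $q$ to estimate $\zeta_q$ within $1/\sqrt k$. Let $\mathcal X$ be the set of estimates, so $|\mathcal X|\le m^k$.
2. Choose a $1$-Lipschitz $\Phi:\mathbb R^d\to\mathbb R^n$ and a $2$-Lipschitz $\Psi:\mathbb R^n\to\mathbb R^d$ with $\Psi(\Phi(x))=x$ on $\mathcal X$.
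3. Draw $x$ uniformly from $\mathcal X$ and $\xi\sim\mathcal N(0,\frac{\eta^2}nI_n)$. Put $\theta=\Pi(\Psi(\Phi(x)+\xi))$.
4. Deploy $\theta$ for $\lceil\log_3(8R/\delta)\rceil$ rounds, reaching a state $\mathcal D$. Return $\theta$ if $F(\theta;\mathcal D)-\min F(\cdot;\mathcal D)\le3\delta/4$. Otherwise go to step 3.

**Comparison & discussion.** Plain enumeration of sparse weights would cost $m^{O(1/\delta^2)}$, because $F$ is nonsmooth and the enumeration needs resolution $\delta$. Algorithm 2 uses resolution $\sqrt\delta$, and its candidates need not lie near an exact solution. Its analysis finds an equilibrium of the smoothed group losses, then shows that a typical perturbation of that equilibrium solves the original problem.

## 5 Theoretical analysis

Assumption 2.1 is in force throughout.

**Theorem 5.1 (Above the threshold).** Suppose $\delta\ge\bar\epsilon^2$. From any initialization, the models and states of Algorithm 1 converge, and the limiting model is $\delta$-Fair-PS. In all but $O(\Lambda)$ rounds we have $\mathcal W(\mathcal D^{(t+1)},\mathcal D^{(t)})\le\delta/12$. This observable condition certifies that $\theta^{(t+1)}$ is $\delta$-Fair-PS.

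**Theorem 5.2 (Every tolerance).** An exact Fair-PS solution exists. For every $\delta\in(0,1]$, Algorithm 2 returns a $\delta$-Fair-PS model after $\Lambda\,m^{O(\beta/\delta)}$ rounds in expectation. There is also a deterministic algorithm using $\Lambda\,(C/\delta)^m$ rounds, for an absolute constant $C$.

**Theorem 5.3 (Below the threshold).** There are absolute constants $c,m_0>0$ with the following property. Let $0<\epsilon<1/3$, $\delta\le c\epsilon^2$ and $m\ge m_0$. For every randomized algorithm using $N\ge1$ rounds, there is an $\epsilon$-sensitive mean estimation instance with $m$ groups on which its output $\hat\theta$ satisfies
$$\Pr\big[\operatorname{Gap}(\hat\theta)\le\delta\ \text{ or }\ \triangle_{\mathcal L}(\hat\theta)\le\delta\big]\le(N+1)^2\,(2+m\delta)^{-c\min\{m,1/\delta\}} .$$
In this instance RRM converges in one step, and some exact Fair-PS solution has zero loss disparity.

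When $m\ge\delta^{-2}$ we have $m\delta\ge\sqrt m$. The three theorems then give our main result.

**Corollary 5.4 (Deployment complexity).** Fix $\beta$ and $R$. The worst-case number of rounds needed to find a $\delta$-Fair-PS model with probability $1/2$ is:

- $O(\log(2/\delta))$ if $\delta\ge\bar\epsilon^2$, for every $m$;
- $m^{\Theta(1/\delta)}$ if $\delta\le c\epsilon^2$ and $m\ge\delta^{-2}$.

For $\delta\le c\epsilon^2$ and $m_0\le m\le\delta^{-2}$, the logarithm of the cost is $\min\{m,1/\delta\}$ up to a factor $O(\log(1/\delta))$.

**Mixtures of models.** For a distribution $\mu$ on $\Theta$, define
$$F_\mu(\theta')=\max_s\mathbb E_{\theta\sim\mu}\mathcal L(\theta';\mathcal D_s(\theta)),\qquad \operatorname{Gap}(\mu)=\max_s\mathbb E_{\theta\sim\mu}u_s(\theta)-\min_\Theta F_\mu .$$
With one group, this is the mixture stability of Farina and Perdomo (2026b). They attain it in $\tilde O(d\log(1/\delta))$ deployments under arbitrary stateless feedback.

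**Corollary 5.5 (Mixtures do not help).** With a smaller $c$, the bound of Theorem 5.3 also holds for $\Pr[\operatorname{Gap}(\hat\mu)\le\delta]$ when the algorithm outputs a mixture $\hat\mu$.

**Known responses.** Stability is usually pursued because performative optimality seems harder. With fairness, this order can reverse.

**Theorem 5.6 (Computational hardness).** Fix a rational $\epsilon\in(0,1/3)$. Consider $\epsilon$-sensitive mean estimation instances whose group locations are explicitly given affine functions of $\theta$. Finding a $\delta$-Fair-PS model for $\delta=1/\operatorname{poly}(m)$ is PPAD-hard. On the same instances, the fair performative optimum $\min_\theta\max_su_s(\theta)$ is a convex program.

## 6 Conclusions & limitations

Weak feedback makes stability cheap at every accuracy. It makes fair stability cheap only down to a tolerance of order $\epsilon^2L^2/\gamma$ in the original units. Below that level, with many groups, every mechanism has a worst-case cost exponential in $1/\delta$.

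We locate the threshold only up to a constant factor, and our unoptimized $c$ is very small. The exponent is tight up to constants only for many groups and a bounded condition number. The upper bounds use group labels and exact distributions, and they count deployments rather than computation. They control the worst-group gap, since small disparity can be infeasible even without feedback. We do not treat participation disparity.

## A Related works

**Fairness under feedback.** Hashimoto et al. (2018) control minority risk under retention dynamics through distributional robustness. Peet-Pare et al. (2022) prove convergence of robust retraining under regularity assumptions on the robust objective. Wang et al. (2023) treat decision-dependent constraints under an additional contraction condition.

Wood and Dall'Anese (2022) prove that decision-dependent convex-concave problems have equilibria, so the existence claim in Theorem 5.2 is essentially known. Their algorithms require strong concavity, which the maximum over groups lacks. Miller et al. (2021) studied convexity of performative risk under linear responses.

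**Lower bound techniques.** Hiding a path in a continuous map goes back to Hirsch et al. (1989). Rubinstein (2016) routes such paths through codewords, and Anagnostides et al. (2026) encode fixed-point problems as ordinary retraining. Our map on a cone follows the idea of Lin and Sternfeld (1985). Revealing one random direction per query is standard in oracle lower bounds (e.g., Woodworth and Srebro 2016). What we add is a sparse embedding in which each group reacts weakly while the fair model follows the hidden path.

**Upper bound techniques.** The descent argument for Algorithm 1 is the one behind Ekeland's principle (1974). Algorithm 2 starts from Maurey's sampling argument, in the manner of Lipton et al. (2003) and Barman (2015). The Lipschitz encoder and decoder are due to Cohen et al. (2020). The parametrization by $\zeta$ is Robinson's normal map (1992). Rounding a smoothed equilibrium by concentration resembles purification in Lipschitz games (Azrieli and Shmaya 2013).

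## B Proofs for the theoretical results

### B.1 Proof of Proposition 3.2

Index the groups by $(i,\sigma,\sigma')\in[n]\times\{\pm1\}^2$. After a model $\phi$ is deployed, place this group at
$$\sigma\lambda\mathbf e_i+\sigma'\omega_{i\sigma}\mathbf e_0,\qquad \omega_{i\sigma}=\sqrt{\tfrac14+2\sigma\lambda y_i(\phi)} .$$
Since $|2\lambda y_i|\le\lambda^2\le\frac1{16}$, we have $\omega_{i\sigma}^2\in[\frac3{16},\frac5{16}]$, and the point lies in $\mathcal Z$. Also $|\partial\omega_{i\sigma}/\partial y_i|=\lambda/\omega_{i\sigma}\le\frac52\lambda$, which gives the sensitivity.

With $c_0=\lambda^2/2+1/8$ and $y=y(\phi)$, the group's loss at $\theta$ is
$$c_0+\tfrac12\|\theta\|^2-\sigma\lambda(\theta_i-y_i)-\sigma'\omega_{i\sigma}\theta_0 .\tag{2}$$
The average over groups is $c_0+\frac12\|\theta\|^2$, which proves item 1.

Put $r=\|\theta_{1:n}-y\|_\infty$. Choosing signs in (2) shows that the largest group loss is at least the average plus $\lambda r$. Likewise, the smallest is at most the average minus $\lambda r$. At $(0,y)\in\Theta$, every group has loss $c_0+\frac12\|y\|^2$. Moreover,
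$$\tfrac12\|\theta\|^2-\tfrac12\|y\|^2\ge\langle y,\theta_{1:n}-y\rangle\ge-\lambda r/2 .$$
Thus $F(\theta;\mathcal D(\phi))-F((0,y);\mathcal D(\phi))\ge\lambda r/2$, which proves item 2. Taking $\phi=\theta$ gives item 4. Brouwer's theorem gives a fixed point of $\theta\mapsto(0,y(\theta))$, which proves item 3. ∎

### B.2 Proof of Theorem 5.1

Write $F_t=F(\cdot;\mathcal D^{(t)})$, with minimizer $\theta_t^*$ and minimum $v_t$. Put
$$a_t=\|\theta^{(t+1)}-\theta^{(t)}\|,\qquad b_t=\mathcal W(\mathcal D^{(t+1)},\mathcal D^{(t)}).$$
For $t\ge1$, sensitivity gives $b_t\le\epsilon a_t+\epsilon b_{t-1}$.

*The certificate.* Strong convexity of the update gives, for every $\theta\in\Theta$,
$$F_t(\theta^{(t+1)})+\kappa a_t+\tfrac12\|\theta-\theta^{(t+1)}\|^2\le F_t(\theta)+\kappa\|\theta-\theta^{(t)}\| .\tag{3}$$
Take $\theta=\theta_t^*$ and $r=\|\theta^{(t+1)}-\theta_t^*\|$. Then $\frac12r^2\le F_t(\theta^{(t+1)})-v_t\le\kappa r-\frac12r^2$. Therefore
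$$\|\theta^{(t+1)}-\theta_t^*\|\le\kappa,\qquad F_t(\theta^{(t+1)})-v_t\le\tfrac12\kappa^2=\tfrac34\delta .\tag{4}$$
By contraction, $\mathcal W(\mathcal D^{(t)},\mathcal D(\theta^{(t+1)}))\le b_t/(1-\epsilon)\le\frac32b_t$. Hence (1) gives
$$\operatorname{Gap}(\theta^{(t+1)})\le\tfrac34\delta+3b_t ,\tag{5}$$
which is at most $\delta$ when $b_t\le\delta/12$.

*Convergence.* For $t\ge1$ let $V_t=F_t(\theta^{(t)})+\bar\epsilon b_{t-1}$. Use (3) at $\theta^{(t)}$, the identity $(1+\bar\epsilon)\epsilon=\bar\epsilon$, and $\bar\epsilon\le\sqrt{2/3}\,\kappa$ to get
$$V_{t+1}\le F_t(\theta^{(t+1)})+(1+\bar\epsilon)b_t\le V_t-(\kappa-\bar\epsilon)a_t\le V_t-\tfrac\kappa6a_t .$$
By compactness, $V_t$ decreases to a finite limit $V_\infty$, so $\sum_ta_t<\infty$. Summing the recursion for $b_t$ gives, for every $t_0\ge0$,
$$\sum_{t>t_0}b_t\le\bar\epsilon\Big(b_{t_0}+\sum_{t>t_0}a_t\Big)\le b_{t_0}+6(V_{t_0+1}-V_\infty).\tag{6}$$
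Both sequences therefore converge. By (5), the limiting model has gap at most $\frac34\delta$.

*The rate.* Let $R_t=\sup_{i,j\ge t}\mathcal W(\mathcal D^{(i)},\mathcal D^{(j)})$. For $i,j\ge t$, strong convexity and (1) give
$$\|\theta_i^*-\theta_j^*\|^2\le F_i(\theta_j^*)-F_i(\theta_i^*)+F_j(\theta_i^*)-F_j(\theta_j^*)\le2R_t .$$
By (4) and the inequality $\epsilon\sqrt{2R_t}\le R_t/3+3\epsilon^2/2$,
$$R_{t+1}\le\epsilon\big(2\kappa+\sqrt{2R_t}+R_t\big)\le\tfrac23R_t+4\delta .$$
So $R_{t_0}\le13\delta$ for some $t_0=O(\Lambda)$. Then $V_\infty\ge v_{t_0}-13\delta$, while
$$V_{t_0+1}\le v_{t_0}+\tfrac34\delta+\tfrac32\cdot13\delta\le v_{t_0}+21\delta .$$
Now (6) yields $\sum_{t>t_0}b_t\le217\delta$. Only $O(1)$ of these terms can exceed $\delta/12$. ∎

### B.3 Proof of Theorem 5.2

We use three classical facts.

- **Johnson–Lindenstrauss.** For $n\ge C_0\log M$, any $M$ points in Euclidean space can be mapped into $\mathbb R^n$ so that each distance is multiplied by a factor in $[\frac12,1]$.
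- **Kirszbraun.** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- **Gaussian concentration.** If $h_1,\dots,h_m$ are $K$-Lipschitz and $\xi\sim\mathcal N(0,\sigma^2I)$, then $\mathbb E\max_s(h_s(\xi)-\mathbb Eh_s(\xi))\le K\sigma\sqrt{2\log m}$.

Extending a Johnson–Lindenstrauss map of $\mathcal X$ and its inverse gives the maps $\Phi,\Psi$ of step 2.

Let $G_q(\mathcal D)$ minimize $\sum_sq_s\mathcal L(\cdot;\mathcal D_s)$ over $\Theta$. Adding the first-order conditions at two states and using (1) shows that $G_q$ is $\beta$-Lipschitz. Hence $\theta\mapsto G_q(\mathcal D(\theta))$ is a $\frac12$-contraction. Its fixed point $\theta_q$ satisfies
$$\langle g_q(\theta_q),\theta-\theta_q\rangle\ge0\quad\text{for all }\theta\in\Theta,\tag{7}$$
which is equivalent to $\theta_q=\Pi(\zeta_q)$. By (1), $g_q$ is $\frac32\beta$-Lipschitz and
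$$\langle g_q(\theta)-g_q(\theta'),\theta-\theta'\rangle\ge(1-\bar\epsilon\beta)\|\theta-\theta'\|^2\ge\tfrac12\|\theta-\theta'\|^2 .\tag{8}$$

**Lemma B.1 (A small net).** We have $\|\theta_q-\theta_{q'}\|\le2\|q-q'\|_1$, and $\zeta_q$ is continuous in $q$. Step 1 takes $O(\Lambda m^k)$ rounds. For every $q\in\Sigma_m$, the point $\zeta_q$ is within $\eta$ of $\mathcal X$.

*Proof.* Let $E=\|g_{q'}(\theta_q)-g_q(\theta_q)\|\le\|q-q'\|_1$. Combining (7) for $q$ and $q'$ with (8) for $q'$ gives
$$\tfrac12\|\theta_q-\theta_{q'}\|^2\le\langle g_{q'}(\theta_q)-g_q(\theta_q),\theta_q-\theta_{q'}\rangle .$$
Thus $\|\theta_q-\theta_{q'}\|\le2E$, and $\|\zeta_q-\zeta_{q'}\|\le2E+(E+3\beta E)/\beta\le6E$.

Let $q'$ be the empirical distribution of $k$ independent draws from $q$. Group gradients have norm at most $1$, so the mean of $E^2$ is at most $1/k$. Some $q'$ in step 1 therefore has $\|\zeta_q-\zeta_{q'}\|\le6/\sqrt k$.

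It remains to estimate each $\zeta_{q'}$. Under the update $\theta^{(t+1)}=G_{q'}(\mathcal D^{(t)})$, the distance $W_t=\mathcal W(\mathcal D^{(t)},\mathcal D(\theta_{q'}))$ satisfies $W_{t+1}\le\epsilon(1+\beta)W_t\le\frac23W_t$. The vector
$$\theta^{(t+1)}-\beta^{-1}\sum_sq'_s\nabla\mathcal L(\theta^{(t+1)};\mathcal D_s^{(t)})$$
is within $3\beta W_t$ of $\zeta_{q'}$. This error is at most $1/\sqrt k$ after $O(\Lambda)$ rounds. ∎

**Lemma B.2 (Bounding the gap).** Let $q\in\Sigma_m$, $\zeta\in\mathbb R^d$ and $\theta=\Pi(\zeta)$. Then
$$\operatorname{Gap}(\theta)\le\max_su_s(\theta)-\langle q,u(\theta)\rangle+4\beta\|\zeta-\zeta_q\|^2 .$$

*Proof.* Let $r=\|\zeta-\zeta_q\|$ and $\theta^+=G_q(\mathcal D(\theta))$. Then $\|\theta-\theta_q\|\le r$ and $\|\theta^+-\theta_q\|\le r/2$. By convexity,
$$\min F(\cdot;\mathcal D(\theta))\ge\sum_sq_s\mathcal L(\theta^+;\mathcal D_s(\theta))\ge\langle q,u(\theta)\rangle-\langle g_q(\theta),\theta-\theta^+\rangle .$$
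The map $J(\zeta)=g_q(\Pi\zeta)+\beta(\zeta-\Pi\zeta)$ vanishes at $\zeta_q$. It is $\frac52\beta$-Lipschitz, because $\Pi$ and $I-\Pi$ are nonexpansive. Since $\langle\zeta-\theta,\theta-\theta^+\rangle\ge0$,
$$\langle g_q(\theta),\theta-\theta^+\rangle\le\langle J(\zeta),\theta-\theta^+\rangle\le\tfrac52\beta r\cdot\tfrac32r\le4\beta r^2 .\qquad∎$$

*Existence.* For any continuous $U:\Sigma_m\to\mathbb R^m$, Brouwer's theorem gives a fixed point $q$ of $q\mapsto\Pi_{\Sigma_m}(q+U(q))$. This point satisfies
$$\langle q,U(q)\rangle=\max_sU_s(q).\tag{9}$$
For $U(q)=u(\theta_q)$, Lemma B.2 with $\zeta=\zeta_q$ gives $\operatorname{Gap}(\theta_q)=0$.

*A smoothed equilibrium.* With $\xi$ as in step 3, define
$$Z_q=\Psi(\Phi(\zeta_q)+\xi),\qquad U(q)=\mathbb E\,u(\Pi Z_q).$$
This $U$ is continuous. Fix $q$ satisfying (9) for it, and choose $x\in\mathcal X$ within $\eta$ of $\zeta_q$. Since $\Psi(\Phi(x))=x$, we have $\|Z_q-\zeta_q\|\le3\eta+2\|\xi\|$. Hence $\mathbb E\|Z_q-\zeta_q\|^2\le25\eta^2$.

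Each $u_s(\Pi Z_q)$ is a $3$-Lipschitz function of $\xi$. By (9) and Gaussian concentration,
$$\begin{aligned}\mathbb E\Big[\max_su_s(\Pi Z_q)-\langle q,u(\Pi Z_q)\rangle\Big]&=\mathbb E\max_su_s(\Pi Z_q)-\max_sU_s(q)\\&\le3\eta\sqrt{\frac{2\log m}n}\le\frac{30}k .\end{aligned}$$
Lemma B.2 now gives $\mathbb E\operatorname{Gap}(\Pi Z_q)\le(30+4900\beta)/k\le\delta/4$. By Markov's inequality, the set
$$\mathcal A=\{v\in\mathbb R^n:\operatorname{Gap}(\Pi\Psi(v))\le\delta/2\}$$
has probability at least $\frac12$ under $P=\mathcal N(\Phi(\zeta_q),\frac{\eta^2}nI)$.

*Sampling without knowing $q$.* Let $P'=\mathcal N(\Phi(x),\frac{\eta^2}nI)$. The two means are within $\eta$, so $\mathbb E_{P'}(dP/dP')^2\le e^n$. Cauchy–Schwarz gives $\frac14\le P(\mathcal A)^2\le e^nP'(\mathcal A)$. Each draw in step 3 therefore has gap at most $\delta/2$ with probability at least
$$\tfrac14m^{-k}e^{-n}=m^{-O(\beta/\delta)} .$$

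In step 4 the state ends within $\delta/8$ of $\mathcal D(\theta)$, so the measured gap is within $\delta/4$ of the true gap. The test accepts every model with gap at most $\delta/2$, and none with gap above $\delta$. This proves the bound for Algorithm 2.

*Few groups.* Enumerate the weights with denominator $\lceil16m/\delta\rceil$. There are at most $(C/\delta)^m$ of them. One is within $\delta/16$ in $\ell_1$ of the weights of the exact solution above, so its PS model is within $\delta/8$ of that solution. Estimate each PS model within $\delta/8$ by RRM. Since $\operatorname{Gap}$ is $2$-Lipschitz, one estimate has gap at most $\delta/2$ and passes the test of step 4. ∎

### B.4 Proof of Theorem 5.3

We first build a map whose approximate fixed points all lie at the end of a path. We then hide the path among sparse vectors and apply Proposition 3.2. Throughout, $\tau=1/400$.

**A cone over a path.** Index the coordinates of $\mathbb R^{N+1}$ by $0,\dots,N$. Let $\pi(j)$ be the $j$th basis vector, and extend $\pi$ to $[0,N]$ by linear interpolation. Define
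$$\mathcal C=\{h\pi(x):h\in[0,1],\ x\in[0,N]\}.$$
These are the nonnegative vectors of $\ell_1$ norm at most $1$ whose support lies within two consecutive indices.

With $\rho=\min\{1,|x-x'|\}$, we have $\rho\le\|\pi(x)-\pi(x')\|_1\le2\rho$. The triangle inequality then gives
$$\|h\pi(x)-h'\pi(x')\|_1\ge\max\{|h-h'|,\ h\rho/2\}.\tag{10}$$

**Lemma B.3 (Moving along the path).** There is a map $f:\mathcal C\to\mathcal C$ such that:

1. The map $f$ is $40$-Lipschitz in $\ell_1$.
2. If $p_N=0$, then $\|f(p)-p\|_1\ge1/64$.
3. For $t\ge0$, if $p_j=0$ for all $j\ge t$, then $f(p)_j=0$ for all $j>t$.

*Proof.* Set $f(h\pi(x))=H\pi(X)$, where
$$H=1-(1-|4h-1|)_+\min\{1,x\},$$
$$X=\begin{cases}0,&h<\frac14,\\ \operatorname{clip}_{[0,N]}\big(x+\operatorname{clip}_{[-1,1]}(8h-5)\big),&h\ge\frac14.\end{cases}$$
At $h=0$ the value is $\pi(0)$ for every $x$, so $f$ is well defined. At $h=\frac14$ the two branches agree, because either $x\ge1$ and $H=0$, or $x\le1$ and $X=0$.

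For fixed $x$, the map is $4$-Lipschitz in $h$ on $[0,\frac12]$ and $16$-Lipschitz on $[\frac12,1]$. For fixed $h$, replacing $x$ by $x'$ changes $H$ by at most $4h\rho$. It changes $\pi(X)$ by at most $2\rho\,\mathbf 1\{h\ge\frac14\}\le8h\rho$. The total change is at most $16|h-h'|+12h\rho$, so (10) gives item 1.

For item 2 we may take $x\le N-1$. Apply (10) in each of the following cases.

- If $h\le\frac18$, then $H\ge\frac12$.
- If $\frac18\le h\le\frac12$ and $x\le\frac14$, then $H\ge\frac34$.
- If $\frac18\le h\le\frac12$ and $x\ge\frac14$, then $x-X\ge\frac14$.
- If $\frac12\le h\le\frac34$, then $H=1$.
- If $h\ge\frac34$, then $X=x+1$.

The displacement is at least $1/64$ in the third case and at least $1/4$ in the others. Item 3 follows from $f(0)=\pi(0)$ and $X\le x+1$. ∎

**Lemma B.4 (Decoding onto the cone).** There is a map $\psi:\mathbb R^{N+1}\to\mathcal C$ such that:

1. We have $\|\psi(w)-\psi(w')\|_1\le16\|w-w'\|_\infty$.
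2. If $w_j\le\tau$, then $\psi(w)_j=0$, and replacing $w_j$ by $0$ leaves $\psi(w)$ unchanged.
3. If $p\in\mathcal C$ and $p_j-2\tau\le w_j\le p_j+\tau$ for all $j$, then $\|\psi(w)-p\|_1\le6\tau$.

*Proof.* Define
$$\nu(w)=\max\Big\{\tau,\max_{|i-j|\ge2}\min\{w_i,w_j\}\Big\},\qquad\tilde w_j=(w_j-\nu(w))_+,$$
and let $\psi(w)=\tilde w/\max\{1,\|\tilde w\|_1\}$. No two nonadjacent coordinates of $\tilde w$ are positive, so $\psi(w)\in\mathcal C$.

The vector $\tilde w-\tilde w'$ has at most four nonzero entries, each of size at most $2\|w-w'\|_\infty$. Radial retraction onto the unit ball is $2$-Lipschitz in any norm. This proves item 1. Item 2 is immediate from the definition.

In item 3 we have $\nu(w)=\tau$, so $p_j-3\tau\le\tilde w_j\le p_j$. No rescaling occurs, and $p$ has at most two nonzero entries. ∎

**The instance.** Let $B_0=(e/\tau)^2$. Take $m_0\ge8B_0$ and $c\le64000^{-2}$, and set
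$$k=\Big\lfloor\min\Big\{\frac m{8B_0},\frac1{25600\,\delta}\Big\}\Big\rfloor,\qquad B=\Big\lfloor\frac m{4k}\Big\rfloor,\qquad n=kB,$$
$$\lambda=40\sqrt{k\delta},\qquad b=\frac\lambda{2k}.$$
Then $k\ge1$, $\lambda\le\frac14$ and $2\delta/\lambda=\tau b$. Also $B\ge m/(8k)\ge\max\{B_0,3200m\delta\}$.

Split $[n]$ into $k$ blocks of size $B$. Draw independent sets $S_0,\dots,S_N$, each containing one independent uniform element from every block. Let $Q=\{v\in[0,1]^n:\|v\|_1\le k\}$, with Euclidean projection $\Pi_Q$. Define
$$v(\theta)=\Pi_Q(\theta_{1:n}/b-\tau\mathbf 1),\qquad w_j(\theta)=\frac1k\sum_{i\in S_j}v_i(\theta),$$
$$y(\theta)=b\sum_{j=0}^Nf\big(\psi(w(\theta))\big)_j\,\mathbf 1_{S_j}.$$

We have $y/b\in Q$, so $\|y\|_1\le\lambda/2$. Cauchy–Schwarz gives $\|w(\theta)-w(\theta')\|_\infty\le\|\theta-\theta'\|/(b\sqrt k)$. By the two lemmas,
$$\|y(\theta)-y(\theta')\|_\infty\le\frac{640}{\sqrt k}\|\theta-\theta'\| .$$
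Proposition 3.2 now gives an instance with $4n\le m$ groups and sensitivity
$$\epsilon_0=1600\lambda/\sqrt k=64000\sqrt\delta\le\epsilon .$$
Split groups into identical copies to reach exactly $m$. Start from the state with $y=0$, which is independent of the sets $S_j$. The last sentence of the theorem holds for every draw of the sets.

**Solutions lie at the end of the path.** Suppose $|S_i\cap S_j|\le\tau k$ for all $i\ne j$. We claim that
$$\min\{\operatorname{Gap}(\theta),\triangle_{\mathcal L}(\theta)\}\le\delta\quad\Longrightarrow\quad w_N(\theta)>\tau .\tag{11}$$

Write $y=y(\theta)$ and $p=\psi(w(\theta))$. Proposition 3.2 gives $\|\theta_{1:n}-y\|_\infty\le2\delta/\lambda=\tau b$. So the positive part of $\theta_{1:n}/b-\tau\mathbf 1$ lies coordinatewise between $y/b-2\tau\mathbf 1$ and $y/b$. This positive part is the projection onto the nonnegative orthant and belongs to $Q$, so it equals $v(\theta)$.

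The average of $y/b$ over $S_j$ lies in $[f(p)_j,f(p)_j+\tau]$. Thus
$$f(p)_j-2\tau\le w_j(\theta)\le f(p)_j+\tau\quad\text{for all }j.$$
Lemma B.4(3) gives $\|p-f(p)\|_1\le6\tau<1/64$. Lemma B.3(2) forces $p_N>0$, and Lemma B.4(2) then gives (11).

**Each round reveals at most one new set.** Fix $v\in Q$. The sum $\sum_{i\in S_j}v_i$ has $k$ independent terms in $[0,1]$, and its mean is at most $k/B$. The Chernoff bound gives
$$\Pr\Big[\sum_{i\in S_j}v_i>\tau k\Big]\le\Big(\frac e{\tau B}\Big)^{\tau k}\le B^{-k/800}.\tag{12}$$

Fix the algorithm's random seed, and denote its output by $\theta^{(N+1)}$. Consider a simulated run in which the response to $\theta^{(t+1)}$ is computed with $w_j$ replaced by $0$ for all $j\ge t$. By Lemmas B.4(2) and B.3(3), that response uses only $S_0,\dots,S_t$. Inductively, the simulated $\theta^{(t+1)}$ depends only on $S_0,\dots,S_{t-1}$.

Inequality (12) therefore bounds the probability of each of these events:

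- $w_j(\theta^{(t+1)})>\tau$ in the simulated run, for $0\le t\le j\le N$;
- $|S_i\cap S_j|>\tau k$, for $0\le i<j\le N$.

There are $(N+1)^2$ events in total. If none occurs, Lemma B.4(2) shows by induction that the simulated and true runs coincide. The output then has $w_N\le\tau$, so it fails by (11).

The success probability, averaged over the seed and the sets, is thus at most $(N+1)^2B^{-k/800}$. The same bound holds for some fixed choice of the sets. Finally, $B\ge2+m\delta$ and $k=\Omega(\min\{m,1/\delta\})$, which gives the theorem after decreasing $c$. ∎

### B.5 Proof of Corollary 5.5

Let $\delta'$ be the tolerance for mixtures. Use the instances of App. B.4 with $\delta=C\delta'$, for a large absolute constant $C$. They are stateless, with $\beta=1$ and sensitivity $\epsilon_0=64000\sqrt\delta<\frac13$.

Suppose $\operatorname{Gap}(\mu)\le\delta'$. Let $\bar\theta$ be the mean of $\mu$, and let $V=\mathbb E_\mu\|\theta-\bar\theta\|^2$. Strong convexity and $\mathbb E_\mu(\theta-\bar\theta)=0$ give
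$$\begin{aligned}\mathbb E_\mu\big[u_s(\theta)-\mathcal L(\bar\theta;\mathcal D_s(\theta))\big]&\ge\mathbb E_\mu\big\langle\nabla\mathcal L(\bar\theta;\mathcal D_s(\theta))-\nabla\mathcal L(\bar\theta;\mathcal D_s(\bar\theta)),\,\theta-\bar\theta\big\rangle+\tfrac12V\\&\ge(\tfrac12-\epsilon_0)V\ge V/6 .\end{aligned}$$
Hence $F_\mu(\bar\theta)-\min F_\mu+V/6\le\delta'$. Also, $F_\mu$ and $F(\cdot;\mathcal D(\bar\theta))$ differ uniformly by at most $\epsilon_0\sqrt V$. For large $C$,
$$\operatorname{Gap}(\bar\theta)\le\delta'+2\epsilon_0\sqrt{6\delta'}\le\delta .$$
Apply App. B.4 to the algorithm that outputs $\bar\theta$. ∎

### B.6 Proof of Theorem 5.6

**The source problem.** Finding a Nash equilibrium of a bimatrix game with payoffs in $[0,1]$, to inverse-polynomial additive accuracy, is PPAD-hard (Chen et al. 2009). We use the standard symmetrization. Rescale the payoff matrices $P,P'$ into $[\frac12,1]$ and put
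$$A=\begin{pmatrix}0&P\\P'^{\top}&0\end{pmatrix}\in[0,1]^{n\times n},\qquad\operatorname{reg}(q)=\max_i(Aq)_i-q^\top Aq .$$

Suppose $q\in\Sigma_n$ has $\operatorname{reg}(q)\le\eta\le\frac18$ and puts mass $\alpha$ on the first block. Since $\max_i(Aq)_i\ge\frac14$ and $q^\top Aq\le2\alpha(1-\alpha)$, we get $\alpha(1-\alpha)\ge\frac1{16}$. Normalize the two blocks into strategies. Then $\operatorname{reg}(q)$ is at least $\alpha(1-\alpha)$ times the sum of the players' regrets, so these strategies form a $16\eta$-Nash equilibrium. It is therefore PPAD-hard to find $q$ with $\operatorname{reg}(q)\le\eta$, for some $\eta=1/\operatorname{poly}(n)$.

**The reduction.** Set $a=\epsilon/n$, $\lambda=a\eta/6$ and $\delta=\lambda^2\eta^2/(72n)$. For $(i,\sigma)\in[n]\times\{\pm1\}$, place a group at
$$z_{i\sigma}(\theta)=\lambda\mathbf e_i+\sigma\big(\tfrac12+a(A\theta_{1:n})_i\big)\mathbf e_0 .$$
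This map is affine and $\epsilon$-Lipschitz. It takes values in $\mathcal Z$, because $|a(A\theta_{1:n})_i|\le\frac1{12}$. Each $u_{i\sigma}(\theta)=\frac12\|\theta-z_{i\sigma}(\theta)\|^2$ is a convex quadratic, which proves the claim about the fair performative optimum.

Suppose $\operatorname{Gap}(\theta)\le\delta$. Write $x=\theta_{1:n}/\lambda$ and $c_i=\frac12(\frac12+a\lambda(Ax)_i)^2$. By symmetry in $\sigma$, the minimizer $\theta'$ of $F(\cdot;\mathcal D(\theta))$ has $\theta'_0=0$. Its other coordinates minimize
$$\max_i\Big\{\tfrac12\|\theta'_{1:n}-\lambda\mathbf e_i\|^2+c_i\Big\}.$$
By the first-order condition, the unconstrained minimizer is $\lambda q$ for some $q\in\Sigma_n$ supported on maximizing indices. This point is feasible.

For $i$ in the support of $q$ and any $j$, we have $c_i-\lambda^2q_i\ge c_j-\lambda^2q_j$, and hence $c_i\ge c_j-\lambda^2$. The function $t\mapsto\frac12(\frac12+t)^2$ has slope at least $\frac13$ for $|t|\le\frac1{12}$. It follows that
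$$\max_j(Ax)_j-q^\top Ax\le3\lambda/a=\eta/2 .$$

Strong convexity gives $\frac12\lambda^2\|x-q\|^2\le\delta$. Let $\hat q$ be the Euclidean projection of $x$ onto $\Sigma_n$, which is computable in polynomial time. Both $\|\hat q-x\|_1$ and $\|\hat q-q\|_1$ are at most $\sqrt{2n\delta}/\lambda=\eta/6$. Therefore
$$\operatorname{reg}(\hat q)\le\max_j(Ax)_j-q^\top Ax+3\cdot\frac\eta6\le\eta .\qquad∎$$
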